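\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\1}{{\mathbf{1}}}
\def\ee{\mathrm{e}}
\def\dd{\mathrm{d}}
\def\bt{\mathbf{t}}
\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}
\def\HH{\mathcal{H}}
\def\XX{\mathfrak{X}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{nota}[theo]{Notation}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\begin{document}

\title{Priors for the Bayesian star paradox with many loci}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Bayesian phylogeny reconstruction from many loci of length $n$. The loci share an unrooted topology, their branch lengths are a priori independent copies of one random vector, and the substitution process is known, reversible and has positive rates. We show that the star paradox then turns into inconsistency. For four or more taxa, for every prior with full support, however irregular, and for every large $n$, the posterior probability of a wrong tree tends to one on an open set of resolved trees. To avoid this, a prior must give a mass exponentially small in $n$ to one of finitely many fixed open sets. Conversely, for four taxa and every $n\ge2$, we construct a smooth positive prior, depending on $n$, which is consistent for all branch lengths.
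\end{abstract}

\maketitle

\section*{Introduction}

When sequences evolve along a star tree, a Bayesian analysis may still give one resolved tree a posterior probability close to one. This is the \textit{star paradox}, discussed by Yang and Rannala~\cite{yr} and by Lewis et al.~\cite{lhh}. For three taxa with a molecular clock, Steel and Matsen~\cite{sm} proved that it does not fade as the sequences grow, provided the prior on branch lengths is \textit{tame}. Falconnet~\cite{fal} extended their theorem to \textit{tempered} priors, under which the internal branch length may even be discrete. For four taxa, Susko~\cite{su08} computed the limiting law of the posterior and found that it favours the tree joining two long branches. Modified priors have been proposed as remedies in~\cite{lhh,yang,su15}.

Behind these works lies the question whether the influence of the prior near a star tree can spoil the inference of a tree which is in fact resolved. Kolaczkowski and Thornton~\cite{kt} raised this possibility, and Steel~\cite{st13} excluded it for regular priors when all the sites share their branch lengths. Genomic data, however, grow by the addition of loci of limited length, and a fully partitioned analysis gives each locus its own branch lengths. This is an incidental parameter problem in the sense of Neyman and Scott~\cite{ns}. Roch, Nute and Warnow~\cite{rnw} proved that, in the two-state model and for each locus length, partitioned maximum likelihood is inconsistent on some four-taxon tree with very short branches. The usual answer to such a failure is to integrate the incidental parameters against a prior, and in panel data models a well chosen prior can reduce or remove the bias~\cite{ab,lan}. For trees, the case of one site per locus is studied in~\cite{halr,st11}. We ask which priors succeed for loci of a given length~$n$.

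We work with a known reversible substitution process with positive rates, and we use the same prior independently at each locus. Our first main result is that, for four or more taxa, \textit{every} prior with full support is inconsistent for all large $n$. No smoothness, symmetry or expansion at zero is assumed. Almost every unresolved tree has a neighbourhood on which the posterior converges to one and the same resolved tree, whichever tree generated the data. Priors depending on $n$ fail as well, unless they give mass less than $\ee^{-cn}$ to one of finitely many fixed open sets.

Our second main result is a converse for four taxa. For every $n\ge2$ there is a tame prior which is consistent for all branch lengths. With $L$ loci, its most probable tree detects internal branches of order $(nL)^{-1/2}$, which no method can improve. In symmetric models this prior dominates $\ee^{-Cn}$ times a product of exponential laws, so the exponential scale in the first result is the right one. By contrast, for four taxa, we show that priors of the kind studied in~\cite{sm,fal} misplace internal branches of order $n^{-1/2}$, however many loci are available. For five or more taxa our converse is weaker: we obtain consistency on any prescribed compact set of resolved trees, and we leave open whether one prior can serve for all of them.

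Section~\ref{sect:frame} sets up the model, and Section~\ref{sect:main} contains the statements. Section~\ref{sect:cont} presents the tool behind the first theorem, a continuation of star trees to transition matrices with negative eigenvalues. Section~\ref{sect:syn} deduces both theorems from four propositions, which are proved in Section~\ref{sect:proofs}. The appendices prove the complementary results of Section~\ref{sect:main}.

\section{Bayesian framework for partitioned data}\label{sect:frame}

We consider $m\ge4$ taxa and $r\ge2$ states. Substitutions follow a known rate matrix $Q$, with positive off-diagonal entries, which is reversible with respect to a law $\rho$. Write
\[
P_t=\ee^{tQ}=\sum_k\ee^{-\lambda_kt}E_k,\qquad P_\infty=E_0,
\]
where $0=\lambda_0<\lambda_1<\cdots$ are the distinct eigenvalues of $-Q$ and the $E_k$ are the spectral projections. Put $\lambda=\lambda_1$. The model is \textit{symmetric} if all the off-diagonal rates are equal, as in the two-state model of~\cite{sm,fal} and in the Jukes--Cantor model. In that case
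\begin{equation}\label{eq:sym}
P_t(y,z)=x\,\1\{y=z\}+(1-x)/r,\qquad x=\ee^{-\lambda t}.
\end{equation}

Trees are unrooted and have no vertex of degree two. A tree is \textit{resolved} if its internal vertices all have degree three. For a tree $S$ with branch lengths $\bt=(t_e)$, let $p_{S,\bt}$ be the law of the site pattern $\sigma=(\sigma_1,\dots,\sigma_m)$ under the stationary process. It depends continuously on the lengths $t_e\in[0,\infty]$. Fix $\phi$ with $Q\phi=-\lambda\phi$ and $\sum_y\rho(y)\phi(y)^2=1$. If $d_{ab}$ is the distance between taxa $a$ and $b$, then
\begin{equation}\label{eq:dist}
\sum_\sigma p_{S,\bt}(\sigma)\,\phi(\sigma_a)\phi(\sigma_b)=\ee^{-\lambda d_{ab}}.
\end{equation}

A \textit{locus} is a sequence $X=(X^1,\dots,X^n)$ of $n$ independent site patterns, and $X_a^i$ is the state of taxon $a$ at site $i$. The data $\XX=(X(1),\dots,X(L))$ consist of $L$ independent loci. A \textit{prior} gives each resolved tree $R$ a positive probability and a law $\pi_R$ for its branch lengths. Under $\pi_R$ all lengths are finite and pendant lengths are positive, while internal lengths may vanish. Given $R$, each locus draws its lengths from $\pi_R$, independently of the others. The prior may depend on $n$, but not on $L$.

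\begin{nota}
For every resolved tree $R$, locus $X$ and real function $q$ on site patterns, let
\[
M_R(X)=\int p_{R,\bt}^{\otimes n}(X)\,\pi_R(\dd\bt),\qquad
F_R(q)=\sum_Xq^{\otimes n}(X)\log M_R(X).
\]
For four taxa, let $R_1=12|34$, $R_2=13|24$ and $R_3=14|23$. We then write $j$ for the subscript $R_j$, and $\bt=(t_0,t_1,\dots,t_4)$, where $t_0$ is the internal length and $t_a$ is the pendant length of taxon $a$.
\end{nota}

Since $M_R>0$, the function $F_R$ is a polynomial in $q$. The posterior probability $\Prob(R|\XX)$ is proportional to the prior probability of $R$ times $\prod_lM_R(X(l))$. If all the sites have law $q$, the strong law of large numbers gives, almost surely as $L\to\infty$,
\begin{equation}\label{eq:lln}
\frac1L\log\frac{\Prob(R|\XX)}{\Prob(R'|\XX)}\longrightarrow F_R(q)-F_{R'}(q).
\end{equation}
We say that $R$ \textit{wins} at $q$ if $F_R(q)>F_{R'}(q)$ for every $R'\ne R$. In that case $\Prob(R|\XX)\to1$ almost surely and exponentially fast, and $R$ also wins at every law close enough to $q$.

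\begin{defi}
A prior is \emph{consistent} if $\Prob(R|\XX)\to1$ almost surely whenever the sites have law $p_{R,\bt}$, with $R$ resolved and all lengths in $(0,\infty)$. It is \emph{biased} if, for every unresolved tree $S$ and Lebesgue almost every $\bt$, some resolved tree wins at $p_{S,\bt}$. Following~\cite{sm}, it is \emph{tame} if each $\pi_R$ has a smooth, bounded and positive density.
\end{defi}

A biased prior is not consistent. Indeed, suppose that $R^*$ wins at $p_{S,\bt}$, and let $R\ne R^*$ be a resolution of $S$. If the data are generated on $R$, with short new branches and the other lengths close to $\bt$, then $\Prob(R^*|\XX)\to1$.

\begin{lemm}\label{lemm:bias}
Assume that, for every $R\ne R'$, the polynomial $F_R-F_{R'}$ is nonzero at the site law of some star tree with lengths in $[0,\infty]$. Then the prior is biased.
\end{lemm}

\begin{proof}
The function $\bt\mapsto(F_R-F_{R'})(p_{S,\bt})$ is real analytic for positive finite lengths. It is not identically zero, because the law of every star tree is a limit of laws $p_{S,\bt}$. Hence its zero set is negligible. Outside the union of these sets, the numbers $F_R(p_{S,\bt})$ are distinct.
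\end{proof}

\section{The star paradox with many loci}\label{sect:main}

\subsection{Main results}

\begin{theo}\label{theo:neg}
Fix $m\ge4$ and $Q$. There exist $c>0$, an integer $n_0$ and, for each resolved tree $R$, a finite collection $\mathcal O_R$ of nonempty open sets of positive branch lengths, with the following property. If $n\ge n_0$ and
\begin{equation}\label{eq:mass}
\pi_R(O)\ge\ee^{-cn}\qquad\text{for every $R$ and every $O\in\mathcal O_R$},
\end{equation}
then the prior is biased, hence inconsistent. In particular, every fixed prior with full support is biased for all large $n$.
\end{theo}

Let $\gamma$ denote the law under which the branch lengths are independent and exponential with rate $\lambda$. For four taxa, let
\[
w(\bt)=(1-\ee^{-\lambda t_0})\,\ee^{-\lambda(t_1+t_2+t_3+t_4)}.
\]

\begin{theo}\label{theo:pos}
Let $m=4$. There exist $c>0$ and $C<\infty$, depending only on $Q$, such that for every $n\ge2$ there is a tame prior, uniform on the three trees, with the following properties.
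\begin{itemize}
\item[(i)] Generate the loci on $R_j$ with arbitrary branch lengths $\bt(1),\bt(2),\dots$, and let $\bar w_L=L^{-1}\sum_{l\le L}w(\bt(l))$. Then $R_j$ is the unique most probable tree with probability at least
\[
1-2\exp(-c\,nL\,\bar w_L^2).
\]
\item[(ii)] If moreover $\liminf\bar w_L>0$, then $\Prob(R_j|\XX)\to1$ almost surely. In particular, the prior is consistent.
\item[(iii)] If the model is symmetric, then $\pi_j\ge\ee^{-Cn}\gamma$ for every $j$.
\end{itemize}
\end{theo}

Part (iii) shows that the constant $c$ in~\eqref{eq:mass} cannot be taken arbitrarily large. For fixed positive pendant lengths, part (i) recovers the tree as soon as $nLt_0^2\to\infty$. No method does so when $nLt_0^2\to0$, because the Kullback--Leibler divergence between $p_{1,\bt}$ and $p_{2,\bt}$ is $O(t_0^2)$.

\subsection{Examples and size of the effect}

Condition~\eqref{eq:mass} resembles the second of the two conditions defining tempered priors in~\cite{fal}, which asks that certain sets have subexponential mass. Nothing like the first one, an expansion at zero, is needed. For large $n$, the condition holds for any fixed prior with full support, with or without atoms at zero internal length. It also holds for exponential priors whose internal mean is of order $n^{-\theta}$ with $0<\theta<1$, as in~\cite{yang}. Adding unresolved topologies to the list of hypotheses, as in~\cite{lhh}, does not restore consistency, since it leaves the ratios in~\eqref{eq:lln} unchanged.

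Theorem~\ref{theo:pos} shows that ``large $n$'' cannot be removed from Theorem~\ref{theo:neg}. For four taxa and symmetric models, it can be removed for the priors in common use, such as independent exponential lengths or symmetric Dirichlet proportions of a random total length.

\begin{prop}\label{prop:exch}
Let $m=4$ and let the model be symmetric. Assume that $\pi_1=\pi_2=\pi_3$, that this law is exchangeable in $t_1,\dots,t_4$, and that it gives positive mass to $\{t_0>0\}$. Then the prior is biased for every $n\ge1$.
\end{prop}

We next measure the zone of inconsistency, for four taxa and any $Q$. Consider a prior, common to the three trees and independent of $n$, of the form
\begin{equation}\label{eq:rv}
\omega(\bt)\,\mu(\dd t_0)\,\dd t_1\cdots\dd t_4,\qquad
\lim_{s\to0}\frac{\mu([0,vs])}{\mu([0,s])}=v^\alpha\quad(v>0).
\end{equation}
Here $\alpha>0$, the measure $\mu$ is locally finite, and $\omega$ is continuous and positive on $[0,\infty)\times(0,\infty)^4$. One can take for $\mu$ the Lebesgue measure, or any of the discrete, power and logarithmic laws used as examples in~\cite{fal}, including the two which are not tempered.

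Let $q$ be the site law of the star tree with lengths $\bs\in(0,\infty)^4$. In $L^2(q)$, let $e_j$ be the component of the score $\partial_{t_0}\log p_{j,\bt}$, at $\bt=(0,\bs)$, which is orthogonal to the four pendant scores. Put $I_{jk}=\sum_\sigma q(\sigma)e_j(\sigma)e_k(\sigma)$. For a standard Gaussian variable $\xi$, let
\[
\psi_\alpha(y)=\E\log\int_0^\infty v^{\alpha-1}\ee^{v(\xi+y)-v^2/2}\,\dd v.
\]

\begin{prop}\label{prop:width}
Assume~\eqref{eq:rv}. Fix $\bs$, an index $i$ and $h\ge0$, and let $q_n=p_{i,(h/\sqrt n,\bs)}$. As $n\to\infty$,
\[
F_j(q_n)-F_k(q_n)\to\Psi_j-\Psi_k,\qquad
\Psi_j=-\frac\alpha2\log I_{jj}+\psi_\alpha\Big(\frac{hI_{ij}}{\sqrt{I_{jj}}}\Big).
\]
For almost every $\bs$, the three numbers $I_{jj}$ are distinct. If $I_{kk}$ is then the smallest and $i\ne k$, there exist $0<h_-\le h_+<\infty$ such that, for fixed $h$ and all large $n$, the wrong tree $R_k$ wins at $q_n$ if $h<h_-$, and $R_i$ wins if $h>h_+$.
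\end{prop}

Thus, with these priors, infinitely many loci need an internal branch of the same order as a single locus does. For smooth priors and one locus, the underlying Laplace approximation and its link with long branch attraction are due to Susko~\cite{su08,su15}.

For any number of taxa, the construction behind Theorem~\ref{theo:pos} gives the following.

\begin{prop}\label{prop:many}
Let $m\ge4$ and $n\ge2$. For each resolved tree $R$, fix a compact set of positive finite branch lengths. There is a tame prior for which each $R$ wins at $p_{R,\bt}$ for every $\bt$ in its set.
\end{prop}

Propositions~\ref{prop:exch} and~\ref{prop:many} are proved in Appendix~\ref{appe:a}, and Proposition~\ref{prop:width} in Appendix~\ref{appe:b}.

\begin{rema}
Consistent priors are necessarily peculiar. By~\eqref{eq:lln} and continuity, consistency forces all the $F_R$ to agree on star trees. In the two-state symmetric model, this is a polynomial identity in the variables $x_a$ of~\eqref{eq:sym}. Setting $x_a=\pm1$ shows that $M_R(\sigma,\dots,\sigma)$ does not depend on $R$. So a locus whose sites all display the same split must carry no evidence about the tree. For $n=1$ this covers every locus, hence the hypothesis $n\ge2$ cannot be dropped from Theorem~\ref{theo:pos}, in agreement with~\cite{sv,st11}.
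\end{rema}

\begin{rema}
The rate in Theorem~\ref{theo:pos} concerns the most probable tree. The posterior probabilities themselves may converge very slowly, and we do not propose this prior for practical use. Hierarchical priors, which make the loci dependent through common hyperparameters, lie outside our framework.
\end{rema}

\section{Continuation beyond the star trees}\label{sect:cont}

At a star tree, all the resolved trees fit the data equally well. The differences $F_R-F_{R'}$ then depend on fine properties of the prior, which is why earlier work needs regularity assumptions. We avoid this difficulty by evaluating the same polynomials at a law where the fits differ.

\begin{nota}
For every $r\times r$ matrix $K$, let
\[
q[K](\sigma)=\rho(\sigma_3)\,\1\{\sigma_3=\sigma_4\}\,K(\sigma_3,\sigma_1)\,K(\sigma_3,\sigma_2)\prod_{a\ge5}\rho(\sigma_a).
\]
For every law $q$ on site patterns, let $G_R(q)=\sup_\bt\sum_\sigma q(\sigma)\log p_{R,\bt}(\sigma)$, where the lengths range over $[0,\infty]$ and $0\log0=0$.
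\end{nota}

Note that $q[P_t]$ is the law of the star tree with lengths $(t,t,0,0,\infty,\dots,\infty)$.

The additive group generated by the $\lambda_k$ is nonzero, finitely generated and torsion free. It therefore has a nontrivial homomorphism $\chi$ to $\{-1,1\}$. Define
\[
K_t=\sum_k\chi(\lambda_k)\,\ee^{-\lambda_kt}E_k.
\]
The rows of $K_t$ sum to one, $K_t$ is reversible with respect to $\rho$, and $K_t^2=P_{2t}$. For finite $t$, it has a negative eigenvalue. Since $K_t\to K_\infty=P_\infty$, its entries are positive for large $t$, and $q[K_t]$ is then a probability law.

\begin{lemm}\label{lemm:cont}
A polynomial which vanishes at $q[P_t]$ for every $t>0$ vanishes at $q[K_t]$ for every $t>0$.
\end{lemm}

\begin{proof}
After expanding, its value at $q[P_t]$ is a finite sum $\sum_\theta c_\theta\ee^{-\theta t}$ over distinct elements $\theta$ of the group above. All the $c_\theta$ must vanish. Since $\chi$ is a homomorphism, its value at $q[K_t]$ is $\sum_\theta c_\theta\chi(\theta)\ee^{-\theta t}$.
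\end{proof}

\begin{prop}\label{prop:gap}
For every large finite $\tau$, one has $G_R(q[K_\tau])>G_{R'}(q[K_\tau])$ whenever $R$ induces the quartet $12|34$ and $R'$ does not.
\end{prop}

We prove Proposition~\ref{prop:gap} in Section~\ref{sect:proofs}.

\section{Synopsis of the proofs of Theorems~\ref{theo:neg} and~\ref{theo:pos}}\label{sect:syn}

\subsection{Proof of Theorem~\ref{theo:neg}}

Let $R\ne R'$. A resolved tree is determined by its quartets, so after relabelling we may assume that $R$ induces $12|34$ and $R'$ does not. Fix $\tau$ as in Proposition~\ref{prop:gap}, with $K_\tau$ positive, and put $q=q[K_\tau]$. By continuity, there exist $c>0$ and a nonempty open set $O$ of positive finite lengths such that
\[
\sum_\sigma q(\sigma)\log p_{R,\bt}(\sigma)\ge G_{R'}(q)+3c\qquad(\bt\in O).
\]
Restrict the integral defining $M_R$ to $O$ and apply Jensen's inequality to $\pi_R$ conditioned on $O$. This gives
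\[
F_R(q)\ge\log\pi_R(O)+n\,(G_{R'}(q)+3c).
\]

Let $\hat q$ be the empirical law of the $n$ sites of $X$. Whatever the prior, $\log M_{R'}(X)\le nG_{R'}(\hat q)$. The function $G_{R'}$ is convex and bounded on the simplex of laws carried by $\{\sigma_3=\sigma_4\}$. It is therefore continuous at $q$, which is interior to this simplex. By the law of large numbers and bounded convergence, there exists $n_0$, independent of the prior, such that
\[
F_{R'}(q)\le n\,(G_{R'}(q)+c)\qquad(n\ge n_0).
\]

If $n\ge n_0$ and $\pi_R(O)\ge\ee^{-cn}$, it follows that $F_R(q)>F_{R'}(q)$. By Lemma~\ref{lemm:cont}, the polynomial $F_R-F_{R'}$ is nonzero at some $q[P_t]$. Let $\mathcal O_R$ consist of the sets $O$ obtained for the various $R'$, and take the least $c$ and the largest $n_0$ over all pairs. Lemma~\ref{lemm:bias} completes the proof.\qed

\subsection{Proof of Theorem~\ref{theo:pos}}

Here $m=4$ and $n\ge2$. Until the end of Section~\ref{sect:proofs}, the letter $C$ denotes constants which depend only on $Q$.

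\begin{nota}
Let $\HH$ be the space of real functions of one locus, with the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ of $L^2(\rho^{\otimes4n})$. For $j=1,2,3$ and $\bt\in[0,\infty]^5$, let $f_{j,\bt}$ be the density of $p_{j,\bt}^{\otimes n}$ with respect to $\rho^{\otimes4n}$. For $\bt\in[0,\infty]^4$, let $f_{0,\bt}$ be the corresponding density for the star tree. Let $\HH_j$ be the linear span of the $f_{j,\bt}$, so that $\HH_0\subset\HH_j$. Finally, let $\kappa_{j,s}=f_{j,(s,0,0,0,0)}$, and let $\kappa=\kappa_{j,0}$, which does not depend on $j$.
\end{nota}

The mean of $g\in\HH$ on the tree $(R_j,\bt)$ is $\langle f_{j,\bt},g\rangle$. We need $\log(M_j/M_k)$ to be exactly orthogonal to $\HH_0$, and to have a positive mean on $R_j$. We first solve a linear version of this problem. We then realize an approximation of the solution by a prior, while keeping the orthogonality exact. Part (c) below shows that the error is harmless, even when $t_0$ is small or the pendant branches are long.

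\begin{prop}\label{prop:B}
There exists $B\ge2$, depending on $n$ and $Q$, with $B\le\ee^{Cn}$ for symmetric models, such that the following holds.
\begin{itemize}
\item[(a)] $\|g\|_\infty\le B\|g\|$ for $g\in\HH$, $\|f_{j,\bt}\|_\infty\le B$, and $\|\kappa_{j,s}-\kappa\|\le B(1-\ee^{-\lambda s})$.
\item[(b)] For $0\le j\le3$, every $g\in\HH_j$ equals $\int f_{j,\bt}\,\omega(\bt)\,\gamma(\dd\bt)$ for a smooth real function $\omega$ with $|\omega|\le B\|g\|$.
\item[(c)] If $g\perp\HH_0$ and $1\le j\le3$, then $|\langle f_{j,\bt},g\rangle|\le B\|g\|\,w(\bt)$.
\end{itemize}
\end{prop}

\begin{prop}\label{prop:lin}
There exist $v_1,v_2,v_3\in\HH$ such that, for $j\ne k$ and every $\bt$,
\[
v_j-v_k\perp\HH_0,\qquad\langle f_{j,\bt},v_j-v_k\rangle\ge n^2w(\bt)/16,
\]
and such that modifying one site of $X$ changes $v_j(X)$ by at most $Cn$.
\end{prop}

\begin{prop}\label{prop:real}
Let $v_j$ be the functions constructed in the proof of Proposition~\ref{prop:lin}, and let $0<\delta\le1/8$. There exist $\varepsilon>0$ and smooth bounded functions $\omega_j\ge(\delta/B)^C$, with equal $\gamma$-integrals, such that the functions $D_j=\int f_{j,\bt}\,\omega_j(\bt)\,\gamma(\dd\bt)$ satisfy $\|D_j-1\|_\infty\le2\delta$ and
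\[
\log(D_j/D_k)=\varepsilon\,(v_j-v_k+\Delta_{jk}),\qquad
\Delta_{jk}\perp\HH_0,\qquad\|\Delta_{jk}\|\le34B\delta.
\]
\end{prop}

To deduce the theorem, take $\delta=1/(300B^2)$ and let $\pi_j$ be the measure $\omega_j\gamma$, normalized. This prior is tame. The common normalizing constant $\langle D_j,1\rangle$ is at most $5/4$, which gives (iii). Moreover $M_j/M_k=D_j/D_k$.

Since $B\|\Delta_{jk}\|\le1/8\le n^2/32$, Propositions~\ref{prop:B} and~\ref{prop:lin} show that $Y=\varepsilon^{-1}\log(M_j/M_k)$ has mean at least $n^2w(\bt)/32$ on $(R_j,\bt)$. They also show that modifying one site changes $Y$ by at most $Cn$.

McDiarmid's inequality~\cite{mcd} states that a function of $N$ independent variables, which changes by at most $b$ when one variable is modified, lies at least $\eta$ below its mean with probability at most $\exp(-2\eta^2/(Nb^2))$. With $N=nL$, it yields
\[
\Prob\Big(\sum_{l\le L}Y(X(l))\le n^2L\bar w_L/64\Big)\le\exp(-c\,nL\,\bar w_L^2).
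\]
Outside this event, $\Prob(R_j|\XX)>\exp(\varepsilon n^2L\bar w_L/64)\,\Prob(R_k|\XX)$. A union bound over the two values of $k$ gives (i), and the Borel--Cantelli lemma gives (ii).\qed

\section{Proofs of Propositions~\ref{prop:gap}, \ref{prop:B}, \ref{prop:lin} and~\ref{prop:real}}\label{sect:proofs}

\subsection{Proof of Proposition~\ref{prop:gap}}

Under $q[K_\tau]$, the states of taxa $5,\dots,m$ have law $\rho^{\otimes(m-4)}$ and are independent of the first four. By Gibbs' inequality, their mean conditional log-likelihood is at most $(m-4)\sum\rho\log\rho$, with equality when their pendant lengths are infinite. It therefore suffices to treat four taxa. By the symmetry between taxa $3$ and $4$, we only compare $R_1$ with $R_2$.

\textit{The best fit on $R_2$.} For $\tau$ large, possibly infinite, let
\[
\Phi_\tau(\bt)=\sum_{\sigma:\,\sigma_3=\sigma_4}q[K_\tau](\sigma)\log p_{2,\bt}(\sigma),\qquad\bt\in[0,\infty]^5.
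\]
This function is jointly continuous in $(\tau,\bt)$, with values in $[-\infty,0]$. By~\eqref{eq:dist}, the equation $p_{2,\bt}=q[K_\infty]$ has the unique solution $\bt^\circ=(0,\infty,\infty,0,0)$. By Gibbs' inequality, $\bt^\circ$ is the unique maximizer of $\Phi_\infty$. By compactness, the maximizers of $\Phi_\tau$ tend to $\bt^\circ$ as $\tau\to\infty$.

For $e\in\{0,3,4\}$, the derivative $\partial_{t_e}\Phi_\tau(\bt)$ is jointly continuous near $(\infty,\bt^\circ)$. At this point it equals the derivative of the probability that $\sigma_3=\sigma_4$, which is $\sum_y\rho(y)Q(y,y)<0$. Hence, for large $\tau$, every maximizer has $t_0=t_3=t_4=0$. Fix such a finite $\tau$ and write $K=K_\tau$. When these three lengths vanish,
\[
\Phi_\tau(\bt)=\sum_y\rho(y)\log\rho(y)+g(t_1)+g(t_2),\qquad
g(s)=\sum_{y,z}\rho(y)K(y,z)\log P_s(y,z).
\]
Since $g(0)=-\infty$, the function $g$ has a maximizer $s\in(0,\infty]$. The best fit on $R_2$ is thus the star tree with lengths $(s,s,0,0)$.

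\textit{A better fit on $R_1$.} Keep $t_3=t_4=0$. For $\sigma_3=\sigma_4=y$,
\[
p_{1,\bt}(\sigma)=\rho(y)\sum_{y'}P_{t_0}(y,y')\,P_{t_1}(y',\sigma_1)\,P_{t_2}(y',\sigma_2).
\]
If $s=\infty$, take $t_0=\infty$ and $t_1=t_2=\tau$. The pair $(\sigma_1,\sigma_2)$ then has law $\rho(\sigma_1)P_{2\tau}(\sigma_1,\sigma_2)$. This is also its law under $q[K]$, because $K^2=P_{2\tau}$. The gain over the star tree is the divergence of this law from $\rho\otimes\rho$, which is positive.

If $s<\infty$, take $t_1=t_2=s$ and put
\[
W(y,y')=\sum_zP_s(y',z)\,\frac{K(y,z)}{P_s(y,z)}.
\]
Then $W(y,y)=1$ and $0=g'(s)=\sum_{y,y'}\rho(y)Q(y,y')W(y,y')$. Since the rows of $Q$ sum to zero, the derivative of $\sum q[K]\log p_{1,\bt}$ in $t_0$, at $t_0=0$, is
\[
\sum_{y,y'}\rho(y)Q(y,y')W(y,y')^2=\sum_{y\ne y'}\rho(y)Q(y,y')\,\big(W(y,y')-1\big)^2.
\]
If it were zero, $W$ would be identically one. As $P_s$ is invertible and fixes the constants, this would give $K=P_s$. But $K$ has a negative eigenvalue. So the derivative is positive, and a small positive $t_0$ improves on the star tree.\qed

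\subsection{Proof of Proposition~\ref{prop:B}}

(a) Every locus has weight at least $(\min\rho)^{4n}$ under $\rho^{\otimes4n}$. The probability of a substitution at some site along a branch of length $s$ is at most $\min\{1,Cns\}$. These two facts give (a) with a constant at most $\ee^{Cn}$, in every model.

(b) The operator $g\mapsto\int\langle f_{j,\bt},g\rangle f_{j,\bt}\,\gamma(\dd\bt)$ is positive definite on the finite-dimensional space $\HH_j$, hence invertible. The functions $\bt\mapsto\langle f_{j,\bt},g\rangle$ are smooth and bounded. This gives (b) with a finite constant.

For a symmetric model, identify the states with $\mathbb Z/r\mathbb Z$ and put $x_e=\ee^{-\lambda t_e}$. Under $\gamma$, the $x_e$ are independent and uniform on $[0,1]$. Each Fourier coefficient of $f_{j,\bt}$ is either identically zero or a monomial $x^k=\prod_ex_e^{k_e}$ with $0\le k_e\le n$. The corresponding coefficient of $g\in\HH_j$ is zero in the first case. In the second case it is a real number $g_k$ which depends only on $k$, and $|g_k|\le\|g\|$. Put $g_k=0$ for the exponents which do not occur, and define a linear form by $\ell(x^k)=g_k$.

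Let $\omega=\sum_U\ell(U)\,U$, where $U$ ranges over the products of orthonormal Legendre polynomials on $[0,1]$, of degree at most $n$ in each variable. Then $\int x^k\omega\,\dd\gamma=g_k$ for every $k$, so $\omega$ represents $g$. The coefficients of each $U$ are at most $\ee^{Cn}$ in absolute value, hence $|\omega|\le\ee^{Cn}\|g\|$.

(c) Let $A_t=P_t^{\otimes n}$ act on functions of the sequence of one taxon, and let $A_t^\circ=A_t-A_\infty$. These operators are self-adjoint, and $A_t^\circ$ has norm $\ee^{-\lambda t}$. By reversibility,
\begin{equation}\label{eq:semi}
f_{j,\bt}=(A_{t_1}\otimes\cdots\otimes A_{t_4})\,\kappa_{j,t_0}.
\end{equation}
If some pendant length $t_a$ is infinite, then $f_{j,\bt}$ is the density of a star tree, obtained by adding $t_0$ to the pendant length of the sister of $a$. Expanding each $A^\circ_{t_a}$ therefore gives
\begin{equation}\label{eq:mod}
f_{j,\bt}-(A^\circ_{t_1}\otimes\cdots\otimes A^\circ_{t_4})(\kappa_{j,t_0}-\kappa)\in\HH_0.
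\end{equation}
By (a), the second term has norm at most $Bw(\bt)$, and (c) follows.\qed

\subsection{Proof of Proposition~\ref{prop:lin}}

Let $(\phi_k)$ be an orthonormal basis of the $\lambda$-eigenspace of $-Q$ which contains $\phi$. Let $\Pi$ be the orthogonal projection of $\HH$ onto the span of the orthonormal functions
\begin{equation}\label{eq:basis}
\phi_{k_1}(X_1^{i_1})\,\phi_{k_2}(X_2^{i_2})\,\phi_{k_3}(X_3^{i_3})\,\phi_{k_4}(X_4^{i_4}).
\end{equation}
On this span, $A_{t_1}\otimes\cdots\otimes A_{t_4}$ acts as multiplication by $\ee^{-\lambda(t_1+\dots+t_4)}$. For $s\in(0,\infty]$, define
\[
b_j(s)=\frac{\Pi(\kappa_{j,s}-\kappa)}{1-\ee^{-\lambda s}},\qquad b(s)=b_1(s)-b_2(s).
\]

The sites are independent and the $\phi_k$ are centred. So the coefficient of $b_j(s)$ on~\eqref{eq:basis} vanishes if some site occurs exactly once among $i_1,\dots,i_4$. At most $Cn^2$ coefficients remain, and at most $Cn$ of them involve a given site. As functions of $s$, they belong to a finite list which does not depend on $n$, and they extend continuously to $[0,\infty]$. This has two consequences. First, modifying one site changes $b_j(s)$ by at most $Cn$. Second, there exists $s_0>0$, depending only on $Q$, such that $\|b(s)-b(s_0)\|\le n/4$ for $s\le s_0$.

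Let $\bar b=\int b(s)\,\nu(\dd s)$ be the point of least norm in the compact convex hull of $\{b(s):s_0\le s\le\infty\}$, where $\nu$ is a probability measure on $[s_0,\infty]$. Set
\[
v_j=\int b_j(s)\,\nu(\dd s).
\]
Then $v_1-v_2=\bar b$, $\|v_j\|\le B$, and modifying one site changes $v_j$ by at most $Cn$.

To bound $\|\bar b\|$ from below, we use the multiplicative form of the four-point condition, as in~\cite{cf}. This is where $n\ge2$ is needed. Let
\[
g=\sum_{i\ne i'}\phi(X_1^i)\,\phi(X_2^i)\,\phi(X_3^{i'})\,\phi(X_4^{i'}).
\]
Then $\Pi g=g$ and $\|g\|^2=n(n-1)$. By~\eqref{eq:dist}, $\langle\kappa_{1,s},g\rangle=n(n-1)$ and $\langle\kappa_{2,s},g\rangle=n(n-1)\ee^{-2\lambda s}$. Hence $\langle b(s),g\rangle\ge n(n-1)$ for every $s$, and $\|\bar b\|\ge\sqrt{n(n-1)}\ge n/2$.

By minimality, $\langle b(s),\bar b\rangle\ge\|\bar b\|^2$ for $s\ge s_0$. By the choice of $s_0$, it follows that
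\[
\langle b(s),\bar b\rangle\ge\|\bar b\|^2/2\ge n^2/8\qquad(0<s\le\infty).
\]

Permutations of the taxa act isometrically on $\HH$. They fix $\kappa$, and they permute the $b_j(s)$ as they permute the trees. The transposition $(2\,3)$ exchanges $b_1$ and $b_2$, and sends $\bar b$ to $-\bar b$. Thus $\langle\kappa,\bar b\rangle=0$ and $\langle b_1(s),\bar b\rangle=\frac12\langle b(s),\bar b\rangle$. By~\eqref{eq:semi}, $\bar b$ is orthogonal to $\HH_0$ and, for $t_0>0$,
\[
\langle f_{1,\bt},v_1-v_2\rangle=w(\bt)\,\langle b_1(t_0),\bar b\rangle\ge n^2w(\bt)/16.
\]
The other pairs $(j,k)$ follow by permuting the taxa.\qed

\subsection{Proof of Proposition~\ref{prop:real}}

Let $\Gamma$ be the orthogonal projection onto $\HH_0$.

\textit{A positive mixture close to $v_1$ modulo $\HH_0$.} A positive sum of eigenvalues of $-Q$ either has a single nonzero term, equal to $\lambda$, or is at least $\lambda+\beta$, for some $\beta>0$ depending only on $Q$. So the operator $\ee^{4\lambda\tau}(A_\tau^\circ)^{\otimes4}-\Pi$ has norm at most $\ee^{-\beta\tau}$. Choose $\tau$ with $\ee^{-\beta\tau}=\delta/B$, and let
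\[
g=\ee^{4\lambda\tau}\int\frac{f_{1,(s,\tau,\tau,\tau,\tau)}}{1-\ee^{-\lambda s}}\,\nu(\dd s)+\frac\delta B\int f_{1,\bt}\,\gamma(\dd\bt),\qquad
\tilde v=(1-\Gamma)g.
\]
By~\eqref{eq:mod} and Proposition~\ref{prop:B}(a),
\[
\|g\|\le(B/\delta)^C,\qquad\|\tilde v-(1-\Gamma)v_1\|\le2\delta,\qquad\|\tilde v\|\le2B.
\]

\textit{Exact orthogonality.} Let
\[
D_0=1+\frac\delta B\int f_{0,\bt}\,\gamma(\dd\bt),\qquad
\varepsilon=\frac{\delta}{B^2\,(2B+\|g\|)}.
\]
Then $\|D_0-1\|_\infty\le\delta$ and $4B^2\varepsilon\le\delta$. For $\|h\|_\infty\le\delta$, put $N(h)=\log(D_0+h)-\log D_0-h$. One has $N(0)=0$ and, pointwise, $|N(h)-N(h')|\le4\delta|h-h'|$.

Let $\zeta\in\HH_0$ satisfy $\|\zeta\|\le2B\varepsilon$, and put $h=\varepsilon\tilde v+\zeta$. Then $\|h\|\le4B\varepsilon$, so $\|h\|_\infty\le\delta$ and $\|N(h)\|\le16B\delta\varepsilon\le2B\varepsilon$. Hence $\zeta\mapsto-\Gamma N(\varepsilon\tilde v+\zeta)$ is a contraction of this ball of $\HH_0$. From now on $\zeta$ is its fixed point, and $D_1=D_0+\varepsilon\tilde v+\zeta$. Then $\|D_1-1\|_\infty\le2\delta$ and
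\[
\log(D_1/D_0)=\varepsilon\tilde v+(1-\Gamma)N(\varepsilon\tilde v+\zeta).
\]
This function is orthogonal to $\HH_0$, and
\begin{equation}\label{eq:err}
\big\|\varepsilon^{-1}\log(D_1/D_0)-(1-\Gamma)v_1\big\|\le2\delta+16B\delta\le17B\delta.
\end{equation}

\textit{Positivity and smoothness.} Write
\[
D_1=1+\varepsilon g+\Big[\frac\delta B\int f_{0,\bt}\,\gamma(\dd\bt)+\zeta-\varepsilon\Gamma g\Big].
\]
The vector $\zeta-\varepsilon\Gamma g$ lies in $\HH_0$ and has norm at most $\delta/B^2$. By Proposition~\ref{prop:B}(b), the bracket is a nonnegative mixture of star densities. The constant $1$ is the star density with infinite lengths. In view of the definition of $g$, there is a finite nonnegative measure $\vartheta$ on $[0,\infty]^5$ such that
\[
D_1=\int f_{1,\bt}\,\vartheta(\dd\bt)+\frac{\varepsilon\delta}B\int f_{1,\bt}\,\gamma(\dd\bt).
\]
Approximate $\vartheta$ weakly by $\omega'\gamma$, with $\omega'\ge0$ smooth and compactly supported in $(0,\infty)^5$. The error in the first integral lies in $\HH_1$ and can be made arbitrarily small. By Proposition~\ref{prop:B}(b), we may assume that it is represented by a smooth $\omega''$ with $|\omega''|\le\varepsilon\delta/(2B)$. Then $\omega_1=\omega'+\omega''+\varepsilon\delta/B$ represents $D_1$ exactly. It is smooth, bounded, and at least $\varepsilon\delta/(2B)\ge(\delta/B)^C$.

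Define $(D_2,\omega_2)$ and $(D_3,\omega_3)$ by applying the transpositions $(2\,3)$ and $(2\,4)$. These preserve $\gamma$, $D_0$ and $\HH_0$, and they send $v_1$ to $v_2$ and $v_3$. So the $\omega_j$ have equal integrals, each $\log(D_j/D_0)$ is orthogonal to $\HH_0$, and~\eqref{eq:err} holds for each index. Since $(1-\Gamma)(v_j-v_k)=v_j-v_k$, subtraction completes the proof.\qed

\appendix

\section{Proof of Propositions~\ref{prop:exch} and~\ref{prop:many}}\label{appe:a}

\subsection{Proof of Proposition~\ref{prop:exch}}

By Lemma~\ref{lemm:bias} and symmetry, it suffices to show that $(F_1-F_2)(q[P_t])$ is not identically zero. This is a polynomial in the variable $x$ of~\eqref{eq:sym}. At $x=-1/(r-1)$, the matrix~\eqref{eq:sym} becomes the stochastic matrix $K(y,z)=\1\{y\ne z\}/(r-1)$. The law $q[K]$ is carried by the patterns in which $\sigma_3=\sigma_4$ and both $\sigma_1$ and $\sigma_2$ differ from $\sigma_3$. Such a pattern is of type I if $\sigma_1=\sigma_2$, and of type II otherwise. It is enough to prove that $M_1(X)>M_2(X)$ for every locus made of these patterns.

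Put $x_e=\ee^{-\lambda t_e}$, $\theta=(1-x_0)/r$ and $c_a=rx_a/(1-x_a)$ for $1\le a\le4$. Let
\[
u=c_1c_2,\qquad v=c_3c_4,\qquad N=r+\sum_ac_a+\theta\,(c_1c_4+c_2c_3).
\]
Up to the factor $r^{-5}\prod_a(1-x_a)$, the probability of $\sigma$ on the tree $ab|a'b'$ is
\[
x_0\sum_yU_{ab}(y)U_{a'b'}(y)+\theta\sum_yU_{ab}(y)\sum_yU_{a'b'}(y),
\]
where $U_{ab}(y)=(1+c_a\1\{\sigma_a=y\})(1+c_b\1\{\sigma_b=y\})$. Expanding this expression gives the following values.
\[
\begin{array}{c|cc}
&\text{type I}&\text{type II}\\\hline
R_1&\ge N+u+v&\ge N+v\\
R_2&N+(x_0+\theta)(u+v)&N+(x_0+\theta)v+\theta u
\end{array}
\]
Both inequalities are strict when $t_0>0$. Since $r\ge2$, one has $x_0+\theta\le1-\theta$.

The permutation $(1\,3)(2\,4)$ of the pendant lengths preserves the prior, the common factor and $N$, and it exchanges $u$ and $v$. Suppose that $X$ has $k$ sites of type II. Add its likelihoods at $\bt$ and at the permuted lengths, omitting the common factor. On $R_2$, by convexity, the sum is at most
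\[
(N+u+v)^{n-k}\,\big[(N+u)^k+(N+v)^k\big].
\]
On $R_1$, the sum is at least this quantity, and it is larger when $t_0>0$. Integration gives $M_1(X)>M_2(X)$.\qed

\subsection{Proof of Proposition~\ref{prop:many}}

Apply Proposition~\ref{prop:real} with a small $\delta$. Given $R$, choose a set $A$ of four taxa uniformly. The subtree which they span consists of five paths. Draw the lengths of these paths from the four-taxon prior of the induced quartet $R|A$, and share each length equally among the edges of its path. Give all the other edges infinite length. Up to a constant independent of $R$, the density of $M_R$ with respect to $\rho^{\otimes mn}$ is then the average over $A$ of $D_{R|A}(X_A)$, where $X_A$ is the restriction of $X$ to $A$.

These functions are within $2\delta$ of one. Applying the mean value theorem to $\log(D_j/D_k)$ and then to $\log(M_R/M_{R'})$ gives
\[
\log\frac{M_R(X)}{M_{R'}(X)}=\varepsilon\binom m4^{-1}\sum_A(v_{R|A}-v_{R'|A})(X_A)+O(\varepsilon\delta),
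\]
with an implied constant independent of $\delta$ and $X$. By Proposition~\ref{prop:lin}, every term of the sum has a nonnegative mean on $(R,\bt)$. If $R'\ne R$, at least one term has a mean bounded away from zero on the given compact set. So, for small $\delta$, each $R$ wins on its set with a uniform margin. Each $M_R$ is positive and depends continuously on $\pi_R$, for weak convergence on the compactified orthant. We may therefore replace the priors by close enough tame ones.\qed

\section{Proof of Proposition~\ref{prop:width}}\label{appe:b}

In this appendix, inner products and norms without subscript are those of $L^2(q)$, and constants may depend on $\bs$ and on the prior. Let $\bt^*=(0,\bs)$. For $\bu=(u_0,\dots,u_4)$, let $S_j\bu$ be the derivative of $\log p_{j,\bt}$ at $\bt^*$ in the direction $\bu$.

\textit{Identifiability.} The four pendant scores and any two of the three internal scores are linearly independent. Indeed, by~\eqref{eq:dist}, a relation between them gives the same relation between the derivatives of the six distances. Comparing $d_{12}+d_{34}$, $d_{13}+d_{24}$ and $d_{14}+d_{23}$ shows that the two internal coefficients vanish, and then so do the others. Hence $I_{jj}>0$, and $I_{ij}^2<I_{ii}I_{jj}$ for $i\ne j$. On each tree the distances are an injective linear function of $\bt$, so~\eqref{eq:dist} also gives
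\[
\|p_{j,\bt}-q\|_1\ge c\min\{1,|\bt-\bt^*|\}.
\]

\textit{Laplace approximation.} Let $\hat q$ be the empirical law of the sites of $X$, and let $Z_n=\sqrt n\,(\hat q/q-1)$. For $\bt=\bt^*+\bu/\sqrt n$, put
\[
\ell_j(\bu)=\log\frac{p_{j,\bt}^{\otimes n}(X)}{q^{\otimes n}(X)}=n\,\dd_{KL}(\hat q,q)-n\,\dd_{KL}(\hat q,p_{j,\bt}).
\]
Both $n\,\dd_{KL}(\hat q,q)$ and $n\|\hat q-q\|_1^2$ are at most $\|Z_n\|^2$. Pinsker's inequality and the bound above therefore yield
\begin{equation}\label{eq:dom}
\ell_j(\bu)\le2\|Z_n\|^2-c\min\{n,|\bu|^2\}.
\end{equation}
Uniformly for bounded $\bu$, Taylor's formula gives
\begin{equation}\label{eq:lan}
\ell_j(\bu)=\langle Z_n,S_j\bu\rangle-\tfrac12\|S_j\bu\|^2+O\big((1+\|Z_n\|)/\sqrt n\big).
\end{equation}

Let $c_n=n^{-2}\mu([0,n^{-1/2}])$, and let $\varpi_n$ be the prior law of $\bu$, divided by $c_n$. By~\eqref{eq:rv}, $\varpi_n$ converges vaguely on $[0,\infty)\times\mathbb R^4$ to $\omega(\bt^*)\,\alpha u_0^{\alpha-1}\dd\bu$. Potter's bound~\cite[Theorem~1.5.6]{bgt} gives $\mu([0,vs])\le Cv^{\alpha+1}\mu([0,s])$ for $v\ge1$ and $vs$ small. Hence, for some $\eta>0$, one has $\varpi_n(|\bu|\le v)\le Cv^{\alpha+5}$ when $1\le v\le\eta\sqrt n$. The same bound shows that the total mass $1/c_n$ grows at most polynomially in $n$.

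Consider $\Lambda_j=\int\ee^{\ell_j}\dd\varpi_n=M_j(X)/(c_nq^{\otimes n}(X))$, which is a function of $Z_n$. The mass bounds and~\eqref{eq:dom} bound it from above, and~\eqref{eq:lan} on the unit ball bounds it from below. For large $n$, we obtain
\begin{equation}\label{eq:ui}
|\log\Lambda_j|\le C\,(1+\|Z_n\|^2).
\end{equation}
The same estimates show that, for bounded $Z_n$, the contribution of $\{|\bu|>v\}$ is uniformly small when $v$ and $n$ are large. So, along any sequence of loci with $Z_n\to z$,
\[
\Lambda_j\to\omega(\bt^*)\int\exp\big(\langle z,S_j\bu\rangle-\tfrac12\|S_j\bu\|^2\big)\,\alpha u_0^{\alpha-1}\,\dd\bu.
\]
Translate $u_1,\dots,u_4$ so as to replace the internal score by $e_j$, and integrate them out. Up to a positive factor independent of $j$, the limit becomes
\[
I_{jj}^{-\alpha/2}\int_0^\infty v^{\alpha-1}\exp\Big(v\,\frac{\langle z,e_j\rangle}{\sqrt{I_{jj}}}-\frac{v^2}2\Big)\dd v.
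\]

Under $q_n$, the central limit theorem shows that $Z_n$ converges in law to a Gaussian vector $Z$, and $\langle Z,e_j\rangle$ has mean $hI_{ij}$ and variance $I_{jj}$. The fourth moments of $Z_n$ are bounded, so~\eqref{eq:ui} makes $\log(\Lambda_j/\Lambda_k)$ uniformly integrable. Its mean is $F_j(q_n)-F_k(q_n)$, which therefore tends to $\Psi_j-\Psi_k$.

\textit{The two thresholds.} The logarithm of $\int_0^\infty v^{\alpha-1}\ee^{vy-v^2/2}\dd v$ equals $\frac12\max\{y,0\}^2+O(\log(2+|y|))$. Hence $\psi_\alpha$ is continuous, and $\psi_\alpha(y)=\frac12\max\{y,0\}^2+o(y^2)$ as $|y|\to\infty$. At $h=0$, the largest $\Psi_j$ is the one with the smallest $I_{jj}$. If that index is unique, this persists for small $h$. For large $h$, the largest is $\Psi_i$, because $I_{ij}^2/I_{jj}<I_{ii}$ for $j\ne i$.

\textit{The $I_{jj}$ are almost everywhere distinct.} They are ratios of Gram determinants, hence real analytic in $\bs$. By symmetry, it suffices to find one $\bs$ with $I_{11}\ne I_{22}$. Take $\bs=(1,1,\tau,\tau)$ and let $\tau\to0$.

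On $R_1$, condition on the state of the vertex adjacent to taxa $3$ and $4$. The length $t_0$ then affects only the conditional law of $(\sigma_1,\sigma_2)$, which is positive and does not depend on $\tau$. So the internal score stays bounded, and so does $I_{11}$.

Suppose that $I_{22}$ stays bounded along a sequence $\tau\to0$. Write
\[
qe_2=\partial_{t_0}p_{2,\bt}+\sum_{a=1}^4u_a\,\partial_{t_a}p_{2,\bt}\qquad\text{at }\bt=\bt^*.
\]
Since $\sum_\sigma|q(\sigma)e_2(\sigma)|\le\sqrt{I_{22}}$, relation~\eqref{eq:dist} shows that the sums $u_a+u_b$ are bounded. We may thus assume that each $u_a$ converges, and we keep the same name for its limit. Fix states $y\ne z$. On the patterns with $\sigma_3=y$ and $\sigma_4=z$, one has $q(\sigma)\to0$, hence $|q(\sigma)e_2(\sigma)|\le\sqrt{q(\sigma)I_{22}}\to0$. Passing to the limit and dividing by $\rho(y)Q(y,z)$ gives
\[
P_1(y,\cdot)\otimes P_1(z,\cdot)+u_3\,P_1(z,\cdot)\otimes P_1(z,\cdot)+u_4\,P_1(y,\cdot)\otimes P_1(y,\cdot)=0.
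\]
This is impossible, because the rows of $P_1=\ee^Q$ are linearly independent. Hence $I_{22}\to\infty$, and likewise $I_{33}\to\infty$. This completes the proof, and shows that for small $\tau$ the favoured tree is $R_1$, which joins the two long branches.\qed

\end{document}
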